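# On Prokhorov stability and convergence rates for multistage stochastic programs with log-concave or smooth densities

Claude

*Autonomous unpublished manuscript*

**Abstract:**
We consider multistage stochastic programs whose objective is Lipschitz continuous in the data and jointly convex in data and decisions. On log-concave densities with a common exponential envelope, the optimal value is shown to be Lipschitz continuous in the Prokhorov metric ρ, up to a factor log²(e/ρ). No distance between filtrations is needed. Up to logarithms, the sharp exponent on this class drops to 2/3 without convexity, and to 1/2 in the Kantorovich metric. For a log-concave density with bounded support in ℝ^d, a tree of n conditional expectations has error O(n^{-2/d}). For a positive C² density on a cube, any approximation on that cube at distance ρ has error O(ρ) after rounding to a grid of mesh about √ρ. The results apply to multistage linear programs with complete fixed recourse and random right-hand sides.

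## 1. Introduction

This paper is concerned with the multistage problem

$$\varphi(\mu):=\inf\Big\{\int g(z,x(z))\,d\mu \;\Big|\; x \text{ a policy}\Big\}.\tag{1.1}$$

Here μ is the distribution of $z=(z_1,\dots,z_d)\in\mathbb R^d$ and has a finite first moment. A policy $x=(x_0,\dots,x_d)$ consists of Borel functions $x_t(z_1,\dots,z_t)$ with values in nonempty compact subsets $X_t$ of Euclidean spaces. Vector-valued observations are included by letting some $X_t$ be singletons. We put $X=\prod X_t$ and always assume that g is continuous on $\mathbb R^d\times X$ with

$$|g(z,x)-g(z',x)|\le L\|z-z'\|,\tag{1.2}$$

where ‖·‖ is the maximum norm. The problem is called *convex* if X is convex and g is jointly convex in (z,x). We write $Q_R=[-R,R]^d$, $\mathrm{TV}(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|$, and

$$\rho(\mu,\nu)=\inf\{\varepsilon>0\mid \mu(B)\le\nu(B+Q_\varepsilon)+\varepsilon\text{ for all closed }B\}$$

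for the Prokhorov metric.

For two-stage linear programs, Römisch [19] estimated the change of the optimal value by a power of ρ, with an exponent that approaches 1 as more moments are available. He deduced rates for approximations by conditional expectations. Later work obtained Lipschitz estimates in metrics of Kantorovich type [18].

With more stages, φ is not even continuous. Let z be uniform on $[0,1]^2$, $X_1=[0,1]$ and $g=|x_1-z_2|$. An arbitrarily small change of $z_1$ can encode $z_2$, which lowers the value from 1/4 to 0. For this reason the multistage theory uses a filtration distance [7], [8] or the nested distance [15], [16].

We show that for convex problems with regular densities the two-stage rate nevertheless holds. Let $\mathcal L(M)$ be the set of distributions with a log-concave density bounded by $Me^{-\|z\|/M}$. Every log-concave density belongs to such a set, with M depending only on d, a bound for the mean, and positive upper and lower bounds for the covariance matrix (see [9]). For convex problems and $\mu,\nu\in\mathcal L(M)$ we prove

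$$|\varphi(\mu)-\varphi(\nu)|\le C(d,M)\,L\,\rho\log^2(e/\rho),\qquad\rho=\rho(\mu,\nu)\tag{1.3}$$

(Corollary 8). With an additional moment term, the upper estimate for φ(ν) holds without any regularity of ν (Theorem 7). Without convexity the exponent is 2/3 (Theorem 9). Both exponents are sharp. The choice of metric matters as well: in the Kantorovich metric the exponent cannot exceed 1/2, even for convex problems (Theorem 10).

Section 4 treats discrete approximations of convex problems. It gives second-order rates for trees of conditional expectations under log-concavity (Theorem 11). For positive C² densities on a cube, it gives the rate O(ρ) for arbitrary approximations after rounding (Theorem 12).

The closest earlier results compare the nested (adapted Wasserstein) distance with ordinary metrics. They give the exponent 1/2 for Lipschitz transition kernels [4] and k/(k+1) for densities with k integrable derivatives [1]. For log-concave densities with bounded support, the exponent 1/2 follows from [14] and [6]. The estimate (1.3) cannot be reached in this way, because the nested distance can be as large as a multiple of $\rho^{2/3}$ on $\mathcal L(M)$.

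Our proof uses two facts instead. The cost-to-go functions become jointly convex after adding a multiple of the negative log-density (Theorem 2). As a consequence, the cost along an optimal policy is almost of bounded variation, even if the policy itself is irregular (Theorem 6). The starting point is the transport proof of the Prékopa–Leindler inequality, in the tradition of Knothe [10]; see [3] for quantile couplings of processes. Convexifying correction terms were used by Kuhn [11] for autoregressive data.

## 2. Convexity and continuity properties of optimal costs

In this Section, and in all later proofs, we normalize L = 1 and $\min_Xg(0,\cdot)=0$. Then $g(z,x)\ge-\|z\|$ and $|\varphi(\mu)|\le\int\|z\|d\mu$. Throughout this Section, μ is concentrated on $Q_R$, K := 2dR, and C denotes absolute constants.

A *state at time t* is a tuple $(x_0,z_1,x_1,\dots,z_t,x_t)$ with $x_j\in X_j$ and $|z_j|\le R$. For a state σ at time t−1, let $\mu_\sigma$ be a Borel version, concentrated on [−R,R], of the conditional distribution of $z_t$ given $z_1,\dots,z_{t-1}$. The dynamic programming recursion is

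$$W_d=g,\qquad V_t(\sigma,s)=\min_{x_t\in X_t}W_t(\sigma,s,x_t),\qquad W_{t-1}(\sigma)=\int V_t(\sigma,s)\,\mu_\sigma(ds).\tag{2.1}$$

These functions are Borel, and continuous in the decisions. We have $\varphi(\mu)=\min W_0$, and Borel minimizers define an optimal policy $x^*$ on $Q_R$. We extend it to $\mathbb R^d$ by coordinatewise projection onto $Q_R$ and put

$$c(z):=g(z,x^*(z)).$$

By backward induction, $V_t(\sigma,s)$ and $W_{t-1}(\sigma)$ differ by at most R from the minimum of g(0,x) over $x_t,\dots,x_d$. Adding up the d increments along a path gives

$$\operatorname{osc}V_t(\sigma,\cdot)\le2R,\qquad|c(z)-\varphi(\mu)|\le K+\operatorname{dist}(z,Q_R).\tag{2.2}$$

For the rest of this Section, *the problem is convex and μ has a log-concave density*. We take this density to vanish outside the interior Ω of its support.

By Prékopa's theorem [17], the density of $(z_1,\dots,z_t)$ is $e^{-\psi_t}$ with $\psi_t$ convex. The function $\psi_t$ is finite exactly on the projection of Ω, and $\psi_0=0$. We regard $\psi_t$ as a function of the arguments of $V_t$ or $W_t$, and consider only arguments at which it is finite.

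Let $S_\sigma$ be the quantile function of $\mu_\sigma$. For a function H and two specified arguments $P^\pm$, write

$$\Gamma H:=\tfrac12H(P^+)+\tfrac12H(P^-)-H\big(\tfrac12(P^++P^-)\big).$$

**Lemma 1:**

Let $\sigma^\pm$ be states at time t−1 with midpoint $\bar\sigma$, and let $\delta=\Gamma\psi_{t-1}$ at these states. Let $0\le\theta\le\frac12$, and let b be 1-Lipschitz on [0,1] with b(0) = b(1) = 0. For 0 < w < 1 put
$$P^\pm(w)=\big(\sigma^\pm,\ S_{\sigma^\pm}(w\pm\theta b(w))\big).$$
Let $\bar P(w)$ be their midpoint and $\delta'(w)=\Gamma\psi_t$ at $P^\pm(w)$. Then

$$\int_0^1\delta'\,dw\le\delta+\theta^2,\qquad\Big|\int_0^1V_t(\bar P(w))\,dw-W_{t-1}(\bar\sigma)\Big|\le2R(\delta+\theta^2).\tag{2.3}$$

**Proof:**

Let $s^\pm,\bar s$ be the last components of $P^\pm,\bar P$. They are increasing and locally Lipschitz in w. Let $f^\pm,\bar f$ be the densities of $\mu_{\sigma^\pm},\mu_{\bar\sigma}$. The inequality between arithmetic and geometric means gives, almost everywhere,

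$$\frac{d\bar s}{dw}\ge\Big(\frac{1-\theta^2}{f^+(s^+)f^-(s^-)}\Big)^{1/2}\ge\frac{e^{\delta'-\delta-\theta^2}}{\bar f(\bar s)}.$$

Hence $\int e^{\delta'-\delta-\theta^2}dw\le1$, and Jensen's inequality yields the first estimate. Since δ′ ≥ 0, the distribution λ of $\bar s$ satisfies $\mu_{\bar\sigma}\ge e^{-\delta-\theta^2}\lambda$. Thus $\mathrm{TV}(\lambda,\mu_{\bar\sigma})\le\delta+\theta^2$, and (2.2) yields the second estimate. □

**Theorem 2:**

The functions $V_t+2R(d-t)\psi_t$ and $W_t+2R(d-t)\psi_t$ are jointly convex in all data and decisions.

**Proof:**

The assertion holds for $W_d$. It passes from $W_t$ to $V_t$ by partial minimization. If it holds for $V_t$, then (2.3) gives

$$\tfrac12\int_0^1\big(V_t(P^+)+V_t(P^-)\big)dw\ge W_{t-1}(\bar\sigma)-2R(d-t+1)(\delta+\theta^2).\tag{2.4}$$

For θ = 0 the left side is the mean of $W_{t-1}(\sigma^\pm)$. So $W_{t-1}+2R(d-t+1)\psi_{t-1}$ is midpoint convex. It is bounded on segments, hence convex. □

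Next we record one-dimensional consequences. For a state σ at time t−1, let f be the density of $\mu_\sigma$, and put

$$S=S_\sigma,\quad I=f\circ S,\quad A=A_\sigma=V_t(\sigma,S(\cdot)),\quad F=V_t(\sigma,\cdot)+2K\psi_t(\sigma,\cdot).$$

By Theorem 2, both F and $F-K\psi_t(\sigma,\cdot)$ are convex. Primes will denote right derivatives. With $u(w)=\min\{w,1-w\}$, define a measure on (0,1) by

$$m:=\frac Ku\,dw+\frac uI\,d(F'\circ S).$$

A *dyadic interval* will mean $[2^{-j-1},2^{-j}]$, j ≥ 1, or its reflection about 1/2.

**Lemma 3:**

We have

$$|I(v)-I(w)|\le I(w)\,|v-w|/u(w),\qquad|A'|\le CK/u,\tag{2.5}$$

and every dyadic interval has m-measure at most CK. For b and θ as in Lemma 1,

$$\int_0^1|A(w+\theta b(w))-A(w)-\theta b(w)A'(w)|\,dw\le CK\theta^2.\tag{2.6}$$

**Proof:**

Write $V=V_t(\sigma,\cdot)$ and $\psi=\psi_t(\sigma,\cdot)$. We have S′ = 1/I and $I'=-\psi'\circ S$. So I is positive and concave (cf. [5]), which gives the first inequality and $|\psi'\circ S|\le I/u$.

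When w is replaced by w ± u(w)/2, the value of S therefore moves by at least u/(3I). The value of F∘S changes by at most $2R+2K\log2$. By convexity, both one-sided derivatives of F at S(w) are bounded in modulus by CKI(w)/u(w). This proves the bounds on m and on $A'=(V'\circ S)/I$.

From $0\le K\,d\psi'\le dF'$ we get $|dV'|\le dF'$. The product rule then gives $|dA'|\le Cm/u$ as measures. Since |b| ≤ u, the integrand in (2.6) is at most $\theta u\,|dA'|([w-\theta u,w+\theta u])$. By Fubini's theorem, the integral is at most
$$C\theta^2\int u^2\,|dA'|\le C\theta^2\int u\,dm\le CK\theta^2.\qquad\square$$

The next estimate is the main step. If the convex function $W_{t-1}+K\psi_{t-1}$ is nearly affine between two states, then their costs at the next time differ by nearly a constant.

**Lemma 4:**

Let $\sigma^\pm$ be states at time t−1, $J=\Gamma(W_{t-1}+K\psi_{t-1})$ and $D=A_{\sigma^+}-A_{\sigma^-}$. Then $\bar D:=\int_0^1D\,dw$ equals $W_{t-1}(\sigma^+)-W_{t-1}(\sigma^-)$, and

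$$\int_0^1|D-\bar D|\,dw\le C\sqrt{KJ}.\tag{2.7}$$

**Proof:**

The formula for $\bar D$ is (2.1), and J ≥ 0 by Theorem 2. By (2.6), the left side of (2.4) is at most

$$\tfrac12W_{t-1}(\sigma^+)+\tfrac12W_{t-1}(\sigma^-)+\tfrac\theta2\int bD'\,dw+CK\theta^2.$$

We may integrate by parts, since D and bD′ are bounded and b vanishes at the endpoints. Thus (2.4) implies

$$\tfrac\theta2\int b'D\,dw\le J+CK\theta^2.$$

Choose $b'=\frac12(\chi-\int\chi)$ with $\chi=\operatorname{sign}(D-\bar D)$. Then $\int|D-\bar D|\le4J/\theta+CK\theta$ for $0<\theta\le\frac12$. If J ≤ K/4, optimizing θ proves (2.7). Otherwise (2.7) follows from $\operatorname{osc}D\le4R$. □

**Corollary 5:**

If a policy x has expected cost φ(μ) + Δ, then

$$\int|g(z,x(z))-c(z)|\,d\mu\le\Delta+Cd\sqrt{K\Delta}.$$

**Proof:**

Let $\sigma_t^+$ and $\sigma_t^-$ be the states generated by x and $x^*$ from the same data, so that $\Gamma\psi_t=0$. Put $H_t=W_t(\sigma_t^+)-W_t(\sigma_t^-)$.

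Along any policy, $EW_t$ lies between φ(μ) and the expected cost of that policy. Applying this to x, $x^*$ and $(x+x^*)/2$ gives $E\,\Gamma W_t\le\Delta/2$. Moreover,

$$H_t=V_t(\sigma_{t-1}^+,z_t)-V_t(\sigma_{t-1}^-,z_t)+\Delta_t,$$

where $\Delta_t\ge0$, $H_0\ge0$ and $H_0+\sum_tE\Delta_t=\Delta$. Lemma 4 and Jensen's inequality give $E|H_t-H_{t-1}|\le E\Delta_t+C\sqrt{K\Delta}$. Summation bounds $E|H_d|$ as claimed. □

**Theorem 6:**

Let ‖a‖ ≤ R, and let τ be the total variation distance between μ and its translate by a. Then

$$\int|c(z+a)-c(z)|\,d\mu\le Cd^3R\,\tau\log(e/\tau).\tag{2.8}$$

If μ is uniform on $Q=[0,1]^d$ and R = 1, then

$$\int_{Q\cap(Q-a)}|c(z+a)-c(z)|\,dz\le Cd^3\|a\|.\tag{2.9}$$

**Proof:**

Let $T:(0,1)^d\to\Omega$ be the Knothe map, whose t-th component is the conditional $w_t$-quantile given the preceding components. It is a triangular bijection carrying Lebesgue measure to μ. Put $\tilde c=c\circ T$.

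*Step 1: changing one coordinate.* Fix $w_1,\dots,w_{t-1}$. Let σ be the state generated from them by T and $x^*$, and let S, A, F, m belong to σ. Consider the pseudometric

$$\omega(w^-,w^+)=\int|\tilde c(w_1,\dots,w_{t-1},w^+,v)-\tilde c(w_1,\dots,w_{t-1},w^-,v)|\,dv.$$

Take $w^-<w^+$ and let v be uniformly distributed. For j ≥ t, let $\sigma_j^\pm$ be the states generated by $x^*$ along the two paths. At these states put
$$H_j=W_j(\sigma_j^+)-W_j(\sigma_j^-),\qquad G_j=\Gamma W_j,\qquad\delta_j=\Gamma\psi_j.$$

We have $W_j=V_j$ at both states and $W_j\ge V_j$ at their midpoint. Hence $G_j\le\Gamma V_j$. For j > t, Lemma 1 with θ = 0 now gives
$$E\delta_j\le\delta_t,\qquad EG_j\le EG_{j-1}+2R\delta_t.$$
Consequently, with $s^\pm=S(w^\pm)$,

$$E(G_j+K\delta_j)\le\Gamma V_t+2K\delta_t=\Gamma F\le(s^+-s^-)\big(F'(s^+)-F'(s^-)\big)\qquad(j\ge t).$$

Note that $\omega(w^-,w^+)=E|H_d|$. Applying Lemma 4 to each increment $H_{j+1}-H_j$, we obtain

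$$\omega(w^-,w^+)\le|A(w^+)-A(w^-)|+Cd\sqrt{K(s^+-s^-)\big(F'(s^+)-F'(s^-)\big)}.\tag{2.10}$$

On a dyadic interval, u and I vary by bounded factors. There the expression under the root is at most a constant times the product of the two parts of $m((w^-,w^+])$. Using (2.5), we get

$$\omega(w^-,w^+)\le Cd\;m((w^-,w^+]).$$

The triangle inequality extends this to all $w^-<w^+$.

Suppose that $|\hat w(w)-w|\le\vartheta\le1$ on a measurable subset of (0,1). Integrating over this subset, we claim

$$\int\omega(w,\hat w(w))\,dw\le CdK\,\vartheta\log(e/\vartheta).\tag{2.11}$$

Where u(w) ≤ 2ϑ, use ω ≤ 2K. The remaining part is at most $Cd\,\vartheta\,m([\vartheta,1-\vartheta])$ by Fubini's theorem, and Lemma 3 gives (2.11).

*Step 2: translations.* Let w be uniform, Z = T(w) and Y = Z + a. The event Y ∉ Ω has probability at most τ. By (2.2) it contributes at most 3Kτ to (2.8).

On its complement, put $\hat w=T^{-1}(Y)$ and replace $w_t$ by $\hat w_t$ successively for t = 1,…,d. The number $\hat w_t$ is defined as soon as $(Y_1,\dots,Y_t)$ lies in the projection of Ω, and it depends only on $w_1,\dots,w_t$. Averaging over the later coordinates, we see that the t-th replacement contributes at most $E\,\omega(w_t,\hat w_t)$. Here ω is formed with the prefix $\hat w_1,\dots,\hat w_{t-1}$, and the expectation is restricted to the event that $\hat w_t$ is defined.

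Both $w_t$ and $\hat w_t$ are values at $Y_t$ of conditional distribution functions given $Y_1,\dots,Y_{t-1}$. The first belongs to the translate of μ, the second to μ. Thus $|\hat w_t-w_t|\le\vartheta_t$, the total variation distance of these conditional distributions. We put $\vartheta_t=0$ if the prefix lies outside the projection of Ω.

If $p_t,q_t$ are the densities of the first t coordinates of Z and Y, then

$$E\vartheta_t\le\tfrac12\|p_t-q_t\|_1+\tfrac12\|p_{t-1}-q_{t-1}\|_1\le2\tau.$$

Now (2.11) and the concavity of $\vartheta\log(e/\vartheta)$ imply (2.8).

In the uniform case T is the identity. By independence, A = F + const is convex and 1-Lipschitz. So (2.10) is at most $Cd\,[K(w^+-w^-)+F'(w^+)-F'(w^-)]$. Integrating, and shifting one coordinate at a time, gives (2.9). □

## 3. Continuity of optimal values with respect to the Prokhorov metric

In this Section, C depends only on d and M. We use Strassen's theorem [20]: if ρ(μ,ν) ≤ ε, there are random vectors Z ∼ μ and Y ∼ ν with $P(\|Z-Y\|>\varepsilon)\le\varepsilon$.

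A density p from $\mathcal L(M)$ is unimodal on every line. Hence, for a ≠ 0,

$$\int_{a^\perp}\sup_sp(y+sa)\,dy\le C,\qquad\int|p(z+a)-p(z)|\,dz\le C\|a\|.\tag{3.1}$$

Let $\mu^R$ denote μ conditioned on $Q_R$. Without any convexity assumption,

$$|\varphi(\mu)-\varphi(\mu^R)|\le(2d+1)\int_{\|z\|>R}\|z\|\,d\mu.\tag{3.2}$$

To bound φ(μ) from above, use the optimal policy for $\mu^R$ and (2.2). Conversely, $g\ge-\|z\|$ gives $\mu(Q_R)\varphi(\mu^R)\le\varphi(\mu)+\int_{\|z\|>R}\|z\|d\mu$, and $\varphi(\mu^R)\le R$.

Given 0 < ε ≤ 1, we choose $R=C\log(e/\varepsilon)\ge2(d+1)$ so large that

$$\int_{\|z\|>R}(1+\|z\|)\,Me^{-\|z\|/M}dz\le\varepsilon/2.\tag{3.3}$$

For $\mu\in\mathcal L(M)$ we then have $\mu^R\in\mathcal L(2M)$ and $\mathrm{TV}(\mu,\mu^R)\le\varepsilon/2$.

**Theorem 7:**

Let (1.1) be convex, $\mu\in\mathcal L(M)$ and 0 < ε ≤ 1. There is a policy $\tilde x$ such that, for every r > 1 and every distribution ν with a finite r-th moment and ρ(μ,ν) ≤ ε,

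$$\varphi(\nu)\le\int g(z,\tilde x(z))\,d\nu\le\varphi(\mu)+CL\,\varepsilon\log^2\frac e\varepsilon+2L\Big(\int\|z\|^rd\nu\Big)^{1/r}\varepsilon^{1-1/r}.$$

**Proof:**

Choose R by (3.3), and let $x^*$ and c belong to $\mu^R$. Let U be uniform on $Q_{2d\varepsilon}$ and put
$$\tilde x(y)=E\,x^*(y+U).$$
This is a policy, and joint convexity gives $g(y,\tilde x(y))\le E\,c(y+U)$.

Couple $Z\sim\mu^R$ and Y ∼ ν, independently of U, so that $B=\{\|Y-Z\|>2\varepsilon\}$ has probability at most 2ε. Outside B, the conditional density of Y + U − Z given (Z,Y) is at most $(1+1/d)^d\le e$ times the uniform density on $Q_{2(d+1)\varepsilon}$. On B, (2.2) gives $c(Y+U)-c(Z)\le2K+\|Y\|$. Therefore

$$E\,c(Y+U)-\varphi(\mu^R)\le e\sup_{\|a\|\le2(d+1)\varepsilon}\int|c(z+a)-c(z)|\,d\mu^R+4K\varepsilon+E\big[\|Y\|1_B\big].$$

By (2.8) and (3.1), the supremum is at most $CR\,\varepsilon\log(e/\varepsilon)$. Hölder's inequality and (3.2) complete the proof. □

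**Corollary 8:**

If (1.1) is convex and $\mu,\nu\in\mathcal L(M)$, then (1.3) holds.

**Proof:**

Take ε = ρ(μ,ν) and $r=1+\log(e/\varepsilon)$. Then $(\int\|z\|^rd\nu)^{1/r}\le Cr$ and $\varepsilon^{-1/r}\le e$. Apply Theorem 7, and then exchange μ and ν. □

Random cost coefficients in general destroy joint convexity. The following result covers them, provided (1.2) holds.

**Theorem 9:**

Let $\mu,\nu\in\mathcal L(M)$ and ρ(μ,ν) ≤ ε ≤ 1. Then $\mathrm{TV}(\mu,\nu)\le C\varepsilon^{2/3}$. For every problem (1.1), convex or not,

$$|\varphi(\mu)-\varphi(\nu)|\le CL\,\varepsilon^{2/3}\log(e/\varepsilon).\tag{3.4}$$

**Proof:**

We may assume ε ≤ 1/3. Let p, q be the densities, and let $\langle f\rangle_h(z)$ be the average of f over $z+Q_h$. Strassen's coupling provides $0\le p_0\le p$ with $\int p_0\le\varepsilon$ and
$$\langle q\rangle_h\ge(1-\varepsilon/h)^d\langle p-p_0\rangle_{h-\varepsilon}\qquad(h\ge2\varepsilon).$$
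Hence

$$p-q\le|p-\langle p\rangle_{h-\varepsilon}|+|q-\langle q\rangle_h|+\frac{d\varepsilon}h\langle p\rangle_{h-\varepsilon}+\langle p_0\rangle_{h-\varepsilon}.\tag{3.5}$$

With h = 4dε and (3.1), this gives $\int(\frac34p-q)_+\le C\varepsilon$. So $\mu(B)\le\frac43\nu(B)+C\varepsilon$ for all Borel sets B.

Let $E_s$ be the set of all z with p(z)q(z) > 0 such that p(z+a) ≥ p(z)/2 and q(z+a) ≥ q(z)/2 for every $a\in Q_s$. By log-concavity it suffices to test the vertices of $Q_s$. By (3.1), the condition on p fails on a set of μ-measure at most Cs, and the condition on q on a set of ν-measure at most Cs. Thus

$$\mu(\mathbb R^d\setminus E_s)\le C(s+\varepsilon).\tag{3.6}$$

Fix $0\ne a\in Q_s$, and put $\ell(z)=\log p(z+a)-\log p(z)$ where both terms are finite. For $z\in E_s$, concavity of log p gives $|\ell(z)|,|\ell(z-a)|\le\|a\|/s$. Expanding the exponential function, we find on $E_s$ that

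$$|p(z+a)+p(z-a)-2p(z)|\le p(z)\big(\ell(z-a)-\ell(z)\big)+C\frac{\|a\|}s\sum_\pm|p(z\pm a)-p(z)|.$$

On each line with direction a, the function ℓ is nonincreasing. Truncate it at ±‖a‖/s and extend it monotonically to the whole line. This shows that the integral of ℓ(z−a) − ℓ(z) over the part of the line in $E_s$ is at most C‖a‖²/s. By (3.1), the right side above therefore has integral at most C‖a‖²/s over $E_s$. Averaging over a, we get

$$\int_{E_s}|p-\langle p\rangle_h|\,dz\le Ch^2/s\qquad(0<h\le s),\tag{3.7}$$

and the same holds for q.

Let $s_j=2^{-j}$ for 0 ≤ j ≤ N, where $3\varepsilon\le s_N<6\varepsilon$. Consider the layers $E_{s_0}$ and $E_{s_j}\setminus E_{s_{j-1}}$. By (3.6), the j-th layer has μ-measure at most $Cs_j$. On it we use (3.5) with $h=(\varepsilon s_j^2)^{1/3}\in[2\varepsilon,s_j]$, and note that $\langle p\rangle_{h-\varepsilon}\le2p$ there. The integral of $(p-q)_+$ over the layer is then at most

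$$C\big(h^2/s_j+\varepsilon s_j/h\big)+\varepsilon\le C\varepsilon^{2/3}s_j^{1/3}.$$

Summing over j, and using (3.6) outside $E_{s_N}$, proves the total variation bound.

Finally, choose R by (3.3) and use the optimal policy for $\mu^R$ under ν. By (2.2),
$$\varphi(\nu)\le\varphi(\mu^R)+2K\,\mathrm{TV}(\mu^R,\nu)+\varepsilon.$$
Together with (3.2) and symmetry, this gives (3.4). □

Let $\mathcal W$ denote the Kantorovich (1-Wasserstein) distance. Since $\rho^2\le\mathcal W$, Corollary 8 gives the exponent 1/2 in $\mathcal W$, up to logarithms. None of the exponents 1, 2/3 and 1/2 can be raised.

**Theorem 10:**

Let d = 2 and $X_1=[-1,1]$. There are constants M, C, κ > 0 such that, whenever 1/h is a positive integer, each of the following holds for some pair $\mu,\nu\in\mathcal L(M)$.

(a) $\rho(\mu,\nu)\le Ch$, $\mathcal W(\mu,\nu)\le Ch^2$, and $\varphi(\mu)-\varphi(\nu)\ge\kappa h$ for the convex objective $g=|x_1-z_2|$.

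(b) $\rho(\mu,\nu)\le Ch^3$, and $\varphi(\mu)-\varphi(\nu)\ge\kappa h^2$ for $g=x_1z_2$.

**Proof:**

On [0,1]×[−1,1] take the densities

$$p=Ne^{-z_2^2}e^{-\chi(z_1)},\qquad q=Ne^{-z_2^2}\big(e^{-\chi(z_1)}+\beta'(z_1)z_2\big),$$

where 0 ≤ χ ≤ 1, β(0) = β(1) = 0 and N normalizes p. They have the same marginals. Given $z_2$, their conditional distribution functions differ by at most $C|\beta(z_1)|$, and the conditional density under p is bounded below. Monotone rearrangement of $z_1$ therefore shows
$$\rho\le C\sup|\beta|,\qquad\mathcal W\le C\int|\beta|.$$

(a) Put $\xi=z_1/h$, $\chi=(1-\xi)_+^2$ and $\beta=\eta h\,\beta_0(\xi)$, where $\beta_0\ne0$ is smooth with compact support in (0,1). In the variables $(\xi,z_2)$, the function −log p is uniformly convex for ξ < 1. The perturbation log(q/p) is supported there and has C² norm O(η). So q is log-concave for a small fixed η > 0.

The decision $x_1=0$ is optimal for μ and has the same cost under ν. Where $\beta_0'(\xi)\ne0$, the conditional median under ν is not zero. Choosing it gains a positive amount that depends only on ξ. Integration over $z_1=h\xi$ gives (a).

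(b) Put $\chi=z_1^2$ and $\beta=\eta h^3\sin(\pi z_1/h)$. The C² norm of log(q/p) is O(η) uniformly in h, so q is again log-concave for a small fixed η. Here φ(μ) = 0, whereas −φ(ν) is a positive constant times $\int|\beta'|=2\eta h^2$. □

The objective in (b) is Lipschitz in z and convex in x. For such objectives the nested distance bounds the difference of optimal values [15]. Hence the nested distance in (b) is at least a constant times $\rho^{2/3}$, as claimed in the Introduction.

## 4. Applications to discrete approximations and to programs with complete fixed recourse

Let μ have a log-concave density supported in $Q_R$. Divide (0,1) into 2k intervals at the points $\frac12(i/k)^3$, i = 1,…,k, and their reflections about 1/2.

We build a tree recursively. At a node $(z_1,\dots,z_{t-1})$, cut the conditional distribution of $z_t$ given these values at the corresponding quantiles. Replace each piece by its mean, keeping its probability. The result is a distribution $\mu_n$ with $n=(2k)^d$ atoms, which does not depend on g.

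**Theorem 11:**

For such μ and every convex problem (1.1),

$$|\varphi(\mu)-\varphi(\mu_n)|\le Cd^2RL\,n^{-2/d}$$

with an absolute constant C.

**Proof:**

Fix a node and arbitrary past decisions, and use the notation of Lemma 3. We estimate the error made in integrating $V_t(\sigma,\cdot)$. The two outer intervals contribute at most $2R/k^3$.

On every other interval B, the functions u and I vary by bounded factors, and $|B|\le Cu^{2/3}/k$. Since $\psi_t(\sigma,\cdot)$ and $F-K\psi_t(\sigma,\cdot)$ are convex, the error for $V_t=F-2K\psi_t$ is bounded in modulus by the error for F. The latter is at most

$$|B|\,|S(B)|\int_Bd(F'\circ S)\le Ck^{-2}\int_Bu^{1/3}\,dm.$$

Lemma 3 gives $\int u^{1/3}dm\le CK$. So the error at the node is at most $CK/k^2$, uniformly in the decisions. Backward induction in (2.1) adds up d such errors. □

We now turn to arbitrary approximations ν, such as finite sets of scenarios with no tree structure. The example in the Introduction shows that their fine detail has to be removed first.

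For ν on $Q=[0,1]^d$ and an integer 1/h, let $[\nu]_h$ be the image of ν under the coordinatewise rounding $z_t\mapsto h\lfloor z_t/h+\frac12\rfloor$. Rounding of this kind is also used for the adapted empirical measure of [2]. In the next result μ need not be log-concave.

**Theorem 12:**

Let (1.1) be convex, and let μ have a strictly positive density $p\in C^2(Q)$. For every distribution ν on Q with ρ(μ,ν) ≤ ε ≤ 1,

$$|\varphi(\mu)-\varphi([\nu]_h)|\le CL\,\big(h^2+\varepsilon^2/h^2\big),\tag{4.1}$$

where C depends only on d, min p and $\|p\|_{C^2}$. For ε > 0 and $1/h=\lceil\varepsilon^{-1/2}\rceil$, the error is at most CLε and $[\nu]_h$ has $O(\varepsilon^{-d/2})$ atoms.

**Proof:**

Both values lie in [−1,1], so we may assume ε ≤ h. Note that $2\varepsilon\le h^2+\varepsilon^2/h^2$.

*Step 1: reduction to the uniform distribution.* The Knothe map T of μ is a triangular C² diffeomorphism of Q. With |·| the Euclidean norm, there is a constant $C_0$ with
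$$\big\|T(\tfrac{w+w'}2)-\tfrac12(T(w)+T(w'))\big\|\le C_0|w-w'|^2/4.$$
By (1.2), the function $g(T(w),x)+C_0|w|^2$ is therefore jointly convex on Q×X. It is Lipschitz in w and extends to $\mathbb R^d\times X$ by infimal convolution with a multiple of the norm.

Policies for this objective under the uniform distribution correspond through T to policies for (1.1), and the added term does not involve the decisions. Hence (2.2), Corollary 5 and (2.9) provide an optimal policy $x^*$ for μ whose cost c satisfies |c| ≤ C on Q and

$$\int_Q|g(z,x(z))-c(z)|\,dz\le C(\Delta+\sqrt\Delta),\tag{4.2}$$

$$\iint_{z,z'\in Q,\ \|z-z'\|\le2h}|c(z)-c(z')|\,dz\,dz'\le Ch^{d+1}.\tag{4.3}$$

Here x is any policy and φ(μ) + Δ is its expected cost.

*Step 2: comparing the rounded measures.* For a function f on the grid $\{0,h,\dots,1\}^d$, put
$$\mathcal V(f)=h^d\sum_{\|y-y'\|=h}|f(y)-f(y')|.$$
Let $Z_y$ be the cell that is rounded to y. Take Strassen's coupling, and suppose ‖Z−Y‖ ≤ ε. Then Z and Y are rounded to the same point unless Z is within ε of the boundary of its cell. This has probability at most $C\varepsilon h^{d-1}$ per cell, and in that case the two grid points are equal or neighbours. Thus

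$$\Big|\int f\,d[\nu]_h-\int f\,d[\mu]_h\Big|\le\varepsilon\operatorname{osc}f+C\frac\varepsilon h\,\mathcal V(f).\tag{4.4}$$

*Step 3: the upper estimate.* Let $\bar x(y)$ and $\bar c(y)$ be the Lebesgue averages of $x^*$ and c over $Z_y$. The cells are products of intervals, so $\bar x$ is a policy on the grid.

Jensen's inequality gives $g(y,\bar x(y))\le\bar c(y)$ at interior grid points. At boundary grid points there is an additional error of at most h, and their total mass under $[\nu]_h$ is at most Ch.

By (4.3), $\mathcal V(\bar c)\le Ch$ and

$$\int\bar c\,d[\mu]_h-\varphi(\mu)=\sum_y\int_{Z_y}(\bar c(y)-c(z))(p(z)-p(y))\,dz\le Ch^2.$$

Now (4.4) yields $\varphi([\nu]_h)\le\varphi(\mu)+C(h^2+\varepsilon)$.

*Step 4: the lower estimate.* Let $\hat x$ be the optimal policy for $[\nu]_h$ given by (2.1), and put $f(y)=g(y,\hat x(y))$. By (2.2), |f| ≤ C on the whole grid.

Let Λ denote multilinear interpolation from the grid. Its weights have product form, so $\Lambda\hat x$ is a policy. As in the Edmundson–Madansky bound [13], convexity gives $g(z,\Lambda\hat x(z))\le\Lambda f(z)$. Hence
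$$\gamma:=\int\Lambda f\,d\mu-\varphi(\mu)$$
lies in [0,C]. It bounds both the excess cost of $\Lambda\hat x$ and the μ-integral of $\Lambda f-g(\cdot,\Lambda\hat x)$. So (4.2) gives $\int_Q|\Lambda f-c|\,dz\le C\sqrt\gamma$.

On a cube of the grid, the oscillation of the multilinear function Λf is at most $Ch^{-2d}\iint|\Lambda f(z)-\Lambda f(z')|$, by equivalence of norms in finite dimension. Summing over the cubes and using (4.3), we obtain

$$\mathcal V(f)\le C(\sqrt\gamma+h).$$

The interpolation weight of y and the indicator of $Z_y$ have the same Lebesgue integral. For interior y, both are symmetric about y. Their μ-integrals thus differ by $O(h^{d+2})$ at interior points and by $O(h^{d+1})$ at boundary points. Consequently $|\int\Lambda f\,d\mu-\int f\,d[\mu]_h|\le Ch^2$. With (4.4) we conclude

$$\varphi([\nu]_h)\ge\varphi(\mu)+\gamma-C\Big(h^2+\varepsilon+\frac\varepsilon h\sqrt\gamma\Big)\ge\varphi(\mu)-C\Big(h^2+\frac{\varepsilon^2}{h^2}\Big).\qquad\square$$

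Finally, consider the multistage linear program

$$\inf\Big\{E\sum_{t=0}^da_t^Tx_t\;\Big|\;x_0\in X_0,\quad x_t\ge0,\quad\sum_{j\le t}B_{tj}x_j=b_t(z_1,\dots,z_t)\quad(1\le t\le d)\Big\}\tag{4.5}$$

over integrable nonanticipative decisions. The set $X_0$ is nonempty, compact and convex, the $a_t$ and $B_{tj}$ are deterministic, and the $b_t$ are affine. We assume complete recourse, that is, each $B_{tt}$ maps the nonnegative orthant onto the whole space. We also assume that the deterministic problem with z = 0 has a finite value.

**Corollary 13:**

The estimates for optimal values in Theorems 7, 11, 12 and Corollary 8 hold for (4.5), under the respective assumptions on the distributions. The constant L depends only on the $a_t$, $B_{tj}$ and $b_t$.

**Proof:**

By complete recourse, $B_{tt}$ has a nonnegative, piecewise linear, positively homogeneous right inverse. Apply these inverses successively to the residuals of a nonanticipative x with $x_0\in X_0$ and $x_t\ge0$. This produces a feasible policy at pointwise distance at most $C\|Bx-b(z)\|$.

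For a sufficiently large N, independent of the distribution, (4.5) therefore has the same value as the problem without equality constraints and with objective
$$g(z,x)=a^Tx+N\|Bx-b(z)\|.$$
This g is jointly convex and satisfies (1.2). The value is finite, because $g(z,x)\ge\inf g(0,\cdot)-L\|z\|$.

Restrict all components of $x_1,\dots,x_d$ to [0,s]. The constants in our estimates do not depend on X. As s → ∞, the restricted values converge to the value of (4.5), by componentwise truncation and dominated convergence. □

**Remark 14:**

For a general $\mu\in\mathcal L(M)$, Theorem 11 and (3.2), with R of order log n, give the error $O(n^{-2/d}\log n)$.

Suppose that only M and some ν with ρ(μ,ν) ≤ ε are known. Choose any $\mu'\in\mathcal L(M)$ with ρ(μ′,ν) ≤ ε and build the tree for μ′. By Corollary 8, the error for every convex problem is then at most
$$C(d,M)\,L\,\big(\varepsilon\log^2(e/\varepsilon)+n^{-2/d}\log n\big).$$

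Second-order errors for conditional means are familiar in static quantization (see e.g. [12]). The order $n^{-2/d}$ is best possible for approximations that do not depend on g. Indeed, let μ be uniform on Q and let ν have n atoms in Q. With Euclidean distances, both $|z|^2$ and $|z|^2-\operatorname{dist}(z,\operatorname{supp}\nu)^2$ are convex and Lipschitz on Q. Their integration errors differ by $\int\operatorname{dist}(z,\operatorname{supp}\nu)^2d\mu$, which is at least a constant times $n^{-2/d}$. So the number of scenarios in Theorem 12 is of optimal order, too. In contrast, the nested distance between μ and ν is at least $\mathcal W(\mu,\nu)$, hence at least a constant times $n^{-1/d}$.

We do not know the optimal powers of the logarithm in (1.3) and (3.4).
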